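# A Complete Transfinite Proof System for Simple Type Theory with Undefinedness, Quotation, and Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farmer's logic $\mathcal Q_0^{\rm uqe}$ adds undefinedness, quotation, and evaluation to Church's type theory. Its completeness theorem covers only evaluation-free formulas, and it refers to models that need not interpret evaluation. We give a tableau system that is sound and complete for all formulas, from arbitrary hypotheses, with respect to Farmer's general models, whose definition is left unchanged. Proofs may have branches of transfinite length. The finite evaluation-free proofs yield evaluation-free completeness.

We also show that infinite proofs cannot be avoided. Take as hypotheses Farmer's basic axioms about syntax. For a recursive language, their consequences form a $\Pi^2_1$-complete set, and so do their evaluation-free consequences. For a countable language, proofs with countable branches suffice for all their consequences if and only if the continuum hypothesis holds. Finally, we show that adding Farmer's axioms for the constant $\mathsf{not\text{-}free\text{-}in}$, which our system does not need, leaves no general model.

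**Keywords:** Church's type theory, undefinedness, quotation, evaluation, completeness, infinitary proofs, continuum hypothesis.

## 1 Introduction

Reasoning about an algorithm that manipulates formulas requires a logic that can speak both of an expression and of its value. Farmer's logic $\mathcal Q_0^{\rm uqe}$ [6] provides this by adding two operators to a version of Andrews' $\mathcal Q_0$ [2] with undefined expressions. A quotation $\ulcorner A\urcorner$ denotes the syntax tree of $A$. An evaluation $[\![B]\!]$ denotes the value of the expression whose syntax tree is denoted by $B$. The semantics is given by general models in the style of Henkin [9].

The main result of [6] is that a certain proof system is sound for all formulas and complete for evaluation-free ones (Theorems 9.2.1 and 11.3.1 there). The completeness half has two restrictions. First, the hypotheses and the conclusion must be evaluation-free. Second, the conclusion must follow in all *evaluation-free models*, a wider class than the general models. The later logic $\mathrm{CTT}_{\rm qe}$ [7] also comes with a completeness theorem only for evaluation-free formulas.

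Two problems arise when one tries to remove these restrictions.

1. *Variable Problem.* As Farmer explains, the variables on which an evaluation depends cannot be read off from its syntax. Ordinary substitution is therefore unavailable, and the substitution operator of [6] does not perform every valid beta-reduction.

2. *Assignment Problem.* A general model must supply a value for each abstraction under every assignment, and an evaluation can read infinitely many variables. We will see that, given the axioms for recognizing variables, a general model must then contain every countable set of syntactic values. Henkin's countable term models cannot meet this demand.

We present a proof system $\mathcal P^\infty$ that overcomes both problems. It replaces substitution by *closures*, which pair an expression with an environment, and it lets the branches of a proof continue through limit stages. Let $\kappa$ be the number of expressions in the language, and let $\mathcal S$ be Specifications 1–6 of [6], which are the basic axioms about syntax. We prove the following in ZFC.

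1. *Completeness.* A formula is valid in all general models of a set $\mathcal H$ of formulas iff it has a proof from $\mathcal H$ in $\mathcal P^\infty$. All branches of the proof can be taken shorter than $\kappa^{\aleph_0}$. In the evaluation-free case, finite evaluation-free proofs capture validity in evaluation-free models (Theorem 7.3.1).

2. *Complexity.* For a recursive language, the consequences of $\mathcal S$ form a $\Pi^2_1$-complete set. No recursive finitary system is sound and complete for them, even on evaluation-free formulas. Neither is any well-founded system with $\Sigma^2_1$-definable rules having up to continuum many premises (Theorem 8.2.2 and Corollary 8.2.3).

3. *Length of branches.* For a countable language and $1\le n<\omega$, branches shorter than $\aleph_n$ suffice to prove all consequences of $\mathcal S$ iff $2^{\aleph_0}\le\aleph_n$ (Theorem 8.3.2).

Farmer states his theorems for *normal* models, which satisfy Specifications 1–9. Since our hypotheses are arbitrary, the first result applies to that list of axioms and to any revision of it. This matters because, as printed, the full list has no general model (Proposition 4.2.1).

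Sections 2–4 review the syntax, semantics, and specifications. Section 5 defines $\mathcal P^\infty$, and sections 6 and 7 prove it sound and complete. Section 8 contains the lower bounds. Section 9 discusses the results and related work.

## 2 Syntax

The types are $\imath$ (individuals), $o$ (truth values), $\epsilon$ (constructions), $(\alpha\beta)$ (functions from $\beta$ to $\alpha$), and $\langle\alpha\beta\rangle$ (pairs). Each type has denumerably many variables. The primitive constants are $\mathsf Q_{o\alpha\alpha}$, $\iota_{\alpha(o\alpha)}$ for $\alpha\ne o$, $\mathsf{pair}_{\langle\alpha\beta\rangle\beta\alpha}$, the syntax constants of section 4, and any set of nonlogical constants.

The *wffs* are built from variables and primitive constants by five operations:

| Kind | Wff | Type |
|---|---|---|
| Application | $A_{\alpha\beta}B_\beta$ | $\alpha$ |
| Abstraction | $\lambda x_\beta B_\alpha$ | $\alpha\beta$ |
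| Conditional | $\mathsf{if}\,A_o\,B_\alpha\,C_\alpha$ | $\alpha$ |
| Quotation | $\ulcorner A_\alpha\urcorner$ | $\epsilon$ |
| Evaluation | $[\![A_\epsilon]\!]_\alpha$ | $\alpha$ |

Officially an evaluation also carries a variable $x_\alpha$, which serves only to indicate its type. A *formula* is a wff of type $o$. A wff is *evaluation-free* if it has no evaluation outside quotations.

The *complexity* of a wff is the pair consisting of its number of evaluations outside quotations and its length. These pairs are ordered lexicographically. We write $\kappa$ for the number of wffs. The language is *recursive* if its constants and their types can be listed effectively, in which case wffs are identified with their numerical codes.

The injective map $\mathcal E$ sends a wff to its syntax tree. On variables and constants it is quotation. On the five kinds of compound wffs it uses the constants $\mathsf{app}$, $\mathsf{abs}$, $\mathsf{cond}$, $\mathsf{quot}$, and $\mathsf{eval}$. For example,
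$$\mathcal E(AB)=\mathsf{app}\,\mathcal E(A)\,\mathcal E(B),\quad \mathcal E(\ulcorner A\urcorner)=\mathsf{quot}\,\mathcal E(A),\quad \mathcal E([\![A]\!]_\alpha)=\mathsf{eval}\,\mathcal E(A)\,\ulcorner x_\alpha\urcorner .$$
The values of $\mathcal E$ are the *standard constructions*.

## 3 Semantics

The definitions in this section are those of [6, §3], with a symbol added for "undefined".

### 3.1 Frames and Interpretations

For $\alpha\ne o$, let $D_\alpha^+=D_\alpha\cup\{*_\alpha\}$, where $*_\alpha\notin D_\alpha$. Let $D_o^+=D_o$ and $*_o=\mathsf F$. A *frame* is a family of nonempty sets $D_\alpha$ such that:

1. $D_o=\{\mathsf T,\mathsf F\}$.
2. $D_\epsilon$ contains all standard constructions.
3. $D_{\alpha\beta}$ is a set of maps from $D_\beta$ to $D_\alpha^+$.
4. $D_{\langle\alpha\beta\rangle}=D_\alpha\times D_\beta$.

We identify members of $D_{o\alpha}$ with subsets of $D_\alpha$. For $f\in D^+_{\alpha\beta}$ and $d\in D^+_\beta$, let $f\cdot d$ be $f(d)$ if $f\in D_{\alpha\beta}$ and $d\in D_\beta$, and $*_\alpha$ otherwise.

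An *interpretation* is a frame together with a map $\mathcal J$ that sends each primitive constant of type $\alpha$ into $D_\alpha$. It must interpret $\mathsf Q$ as identity and $\mathsf{pair}$ as pairing. It must interpret $\iota$ as the map that sends each singleton to its member and every other set to $*_\alpha$.

### 3.2 General and Evaluation-Free Models

An *assignment* is any map $\varphi$ that sends each variable of type $\alpha$ into $D_\alpha$. An interpretation is a *general model* if there are values $V_\varphi(A_\alpha)\in D_\alpha^+$, for all assignments and wffs, such that:

1. $V_\varphi(x)=\varphi(x)$.
2. $V_\varphi(c)=\mathcal J(c)$.
3. $V_\varphi(AB)=V_\varphi(A)\cdot V_\varphi(B)$.
4. $V_\varphi(\lambda x_\beta B_\alpha)$ is the map $d\mapsto V_{\varphi[x\mapsto d]}(B)$, and this map belongs to $D_{\alpha\beta}$.
5. $V_\varphi(\mathsf{if}\,A\,B\,C)$ is $V_\varphi(B)$ if $V_\varphi(A)=\mathsf T$, and $V_\varphi(C)$ otherwise.
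6. $V_\varphi(\ulcorner A\urcorner)=\mathcal E(A)$.
7. $V_\varphi([\![A]\!]_\alpha)=V_\varphi(B)$ if $V_\varphi(A)=\mathcal E(B)$ for an evaluation-free $B$ of type $\alpha$. Otherwise $V_\varphi([\![A]\!]_\alpha)=*_\alpha$.

An *evaluation-free model* need only supply values for evaluation-free wffs, subject to conditions 1–6. A *standard model* is an interpretation in which each $D_{\alpha\beta}$ contains all maps from $D_\beta$ to $D^+_\alpha$. By recursion on complexity, it is a general model.

Equality, the connectives, and the quantifiers are defined from $\mathsf Q$ as in [6, §4] and have their usual meanings. The formula $A=B$ is true iff both sides are defined and equal.

A formula is *valid* in a model if it has value $\mathsf T$ under every assignment. We write $\mathcal H\models A$, and call $A$ a *consequence* of $\mathcal H$, if $A$ is valid in every general model in which all members of $\mathcal H$ are valid. For evaluation-free $\mathcal H$ and $A$, the relation $\mathcal H\models^{\rm ef}A$ is defined in the same way using evaluation-free models.

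## 4 Specifications

### 4.1 The Basic Axioms about Syntax

The syntax constants get their meaning from axioms [6, §6.1]. Let $\mathcal S$ consist of Specifications 1–6:

- Specification 1 is the schema $\ulcorner A\urcorner=\mathcal E(A)$.
- Specification 2 consists of $\mathsf{var}\ulcorner x\urcorner$ for each variable $x$, and $\neg\,\mathsf{var}\ulcorner A\urcorner$ for every other wff $A$.
- Specification 3 says the same for $\mathsf{con}$ and primitive constants.
- Specification 4 gives distinctness, injectivity, and induction for the constructors.
- Specifications 5 and 6 give the recursion clauses for the predicates $\mathsf{eval\text{-}free}$ and $\mathsf{wff}^\alpha$, and say that ill-formed constructions are undefined.

The set $\mathcal S$ has a standard model. Let $D_\epsilon$ be the set of standard constructions, and give the constructors and these predicates their literal meanings. The other syntax constants and the nonlogical constants may be interpreted arbitrarily.

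Sections 6 and 7 use no specification. Section 8 uses only Specification 2 and the existence of a standard model.

### 4.2 The Axioms for Substitution

Specifications 7–9 govern the constants $\mathsf{not\text{-}free\text{-}in}$, $\mathsf{cleanse}$, and $\mathsf{sub}$, which implement substitution in [6]. We abbreviate the first as $\mathsf{nfi}$.

Clauses 7.1–7.8 are the usual recursion clauses for "not free in", with no variable free in a quotation. Clause 7.9 treats evaluations. In the presence of $\mathcal S$, it yields the following for each wff $L$ of type $\epsilon$:
$$\begin{aligned}\mathsf{nfi}\,\ulcorner x_o\urcorner\,[\mathsf{eval}\,\ulcorner L\urcorner\,\ulcorner x_o\urcorner]\ \equiv\ &\mathsf{syn\text{-}closed}\,\ulcorner L\urcorner\wedge\mathsf{eval\text{-}free}^\epsilon\,\ulcorner L\urcorner\\ &\wedge\ \mathsf{eval\text{-}free}^o\,[\![\ulcorner L\urcorner]\!]_\epsilon\wedge\mathsf{nfi}\,\ulcorner x_o\urcorner\,[\![\ulcorner L\urcorner]\!]_\epsilon .\end{aligned}\tag{1}$$
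Here $\mathsf{syn\text{-}closed}\,u$ means $\forall v\,[\mathsf{var}\,v\supset\mathsf{nfi}\,v\,u]$, and $\mathsf{eval\text{-}free}^\alpha u$ means $\mathsf{eval\text{-}free}\,u\wedge\mathsf{wff}^\alpha u$.

**Proposition 4.2.1.** *No general model satisfies both $\mathcal S$ and Specifications 7.1–7.9.*

**Proof.** Suppose one does. Let $L$ be $W\ulcorner W\urcorner$, where $W$ is
$$\lambda u_\epsilon\,\big[\mathsf{if}\ \big[\mathsf{nfi}\,\ulcorner x_o\urcorner\,[\mathsf{eval}\,[\mathsf{app}\,u\,[\mathsf{quot}\,u]]\,\ulcorner x_o\urcorner]\big]\ \ulcorner x_o\urcorner\ \ulcorner y_o\urcorner\big].$$
The wff $L$ is evaluation-free, since $\mathsf{eval}$ is a constant, and it has no free variable. Thus the first two conjuncts in (1) are true, by $\mathcal S$ and clauses 7.1–7.8. Also $[\![\ulcorner L\urcorner]\!]_\epsilon$ has the same value as $L$.

By Specification 1, $\mathsf{app}\,u\,[\mathsf{quot}\,u]$ has value $\mathcal E(L)$ when $u$ has value $\mathcal E(W)$. Hence $L$ has value $\mathcal E(x_o)$ if the left side of (1) is true, and $\mathcal E(y_o)$ if it is false. The third conjunct is true in both cases. By clauses 7.1 and 7.2, the fourth conjunct is false in the first case and true in the second. So (1) is false. ∎

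**Note 1 (Normal Models).** It follows that Corollary 6.2.3 of [6], which provides normal models, fails as printed. The recursion used there to interpret $\mathsf{nfi}$ consults the value of $L$, and that value may depend on $\mathsf{nfi}$. We therefore treat specifications as hypotheses and build none of them into the proof system.

## 5 Proof System

### 5.1 Closures and Literals

For each type $\alpha$ and ordinal $\xi$ we introduce a *parameter* $p^\xi_\alpha$. Parameters are not wffs and cannot be quoted. In sections 5–7 the letters $p,q,r,f,g,w$ range over parameters. An *environment* $\sigma$ maps each variable to a parameter of the same type. *Terms* are defined as follows:

1. Parameters, primitive constants, and quotations are terms. So are the symbols $\top$, of type $o$, and $\bot_\alpha$, of type $\alpha$.
2. If $A$ is a wff and $\sigma$ is an environment, the *closure* $A^\sigma$ is a term of the same type as $A$.
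3. If $s$ and $t$ are terms of types $\alpha\beta$ and $\beta$, then $st$ is a term of type $\alpha$.

A closure is a formal pair; no substitution is performed. A parameter *occurs* in $A^\sigma$ if it is in the range of $\sigma$.

A *literal* has the form $s\approx t$ or $s\not\approx t$, where $s$ and $t$ have the same type. These two literals are *complements*. For $t$ of type $\alpha$, we write $t{\downarrow}$ for $t\not\approx\bot_\alpha$ if $\alpha\ne o$, and for $t\approx t$ if $\alpha=o$.

A *step* is a nonempty set of literals, read as a disjunction. We separate its members by bars. The notation $K_1,\dots,K_m\Rightarrow L$ denotes the step consisting of $L$ and the complements of the $K_i$.

### 5.2 Axioms

All well-typed instances of the following steps are axioms.

**Axiom 1 (Quasi-Equality)**

1. $s\approx t\mid s\not\approx t$.
2. $s\approx s$.
3. $s\approx t,\ s\approx t'\Rightarrow t\approx t'$.
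4. $s\approx s',\ t\approx t'\Rightarrow st\approx s't'$.

**Axiom 2 (Truth Values)**

1. $\top\not\approx\bot_o$.
2. $t\approx\top\mid t\approx\bot_o$.

**Axiom 3 (Definedness)**

1. $t{\downarrow}$, where $t$ is a parameter, a primitive constant, a quotation, or a closure of an abstraction.
2. $\bot_{\alpha\beta}\,t\approx\bot_\alpha$.
3. $s\,\bot_\beta\approx\bot_\alpha$, where $\beta\ne o$.

**Axiom 4 (Logical Constants and Quotations)**

1. $\mathsf Qpp\approx\top$, and $\mathsf Qst\approx\top\Rightarrow s\approx t$.
2. $\iota[\mathsf Qp]\approx p$, and $\iota f\approx p\Rightarrow f\approx\mathsf Qp$.
3. $[\mathsf{pair}\,p\,q]{\downarrow}$.
4. $\mathsf{pair}\,p\,q\approx\mathsf{pair}\,p'q'\Rightarrow p\approx p'$, and $\mathsf{pair}\,p\,q\approx\mathsf{pair}\,p'q'\Rightarrow q\approx q'$.
5. $\ulcorner A\urcorner\not\approx\ulcorner B\urcorner$, where $A$ and $B$ are distinct wffs.

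**Axiom 5 (Closures)**

1. $x^\sigma\approx\sigma(x)$.
2. $c^\sigma\approx c$ for a primitive constant $c$, and $\ulcorner A\urcorner^\sigma\approx\ulcorner A\urcorner$.
3. $[AB]^\sigma\approx A^\sigma B^\sigma$.
4. $[\lambda xB]^\sigma p\approx B^{\sigma[x\mapsto p]}$.
5. $A^\sigma\approx\top\Rightarrow[\mathsf{if}\,A\,B\,C]^\sigma\approx B^\sigma$, and $A^\sigma\approx\bot_o\Rightarrow[\mathsf{if}\,A\,B\,C]^\sigma\approx C^\sigma$.
6. $A^\sigma\approx\ulcorner B\urcorner\Rightarrow[\![A]\!]_\alpha^\sigma\approx B^\sigma$, where $B$ is evaluation-free and of type $\alpha$.

### 5.3 Rules of Inference

Given a set $\mathcal H$ of formulas, five rules provide further steps.

**Rule 1 (Hypothesis).** $B^\sigma\approx\top$, where $B\in\mathcal H$.

**Rule 2 (Evaluation).** The step consisting of $[\![A]\!]^\sigma_\alpha\approx\bot_\alpha$ and all literals $A^\sigma\approx\ulcorner B\urcorner$ with $B$ evaluation-free and of type $\alpha$.

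**Rule 3 (Naming).** $t{\downarrow}\Rightarrow t\approx w$.

**Rule 4 (Extensionality).** $f\approx g\mid fw\not\approx gw$.

**Rule 5 (Pairs).** $r\approx\mathsf{pair}\,w\,w'$.

In Rules 3–5 the parameters $w,w'$ are called *witnesses*. They must be distinct and must not occur in $t$, $f$, $g$, or $r$. From now on, "step" means an axiom or an instance of a rule.

### 5.4 Proofs

A *branch* is a sequence of literals of nonzero ordinal length. It is *closed* if it contains a literal and its complement. A step is *applicable* to a branch if none of its witnesses occurs in the branch.

A *proof of $A$ from $\mathcal H$* is a set $P$ of branches such that:

- **(P1)** $P$ contains the nonempty initial segments of its members. Its only branch of length 1 consists of the *root* $A^\sigma\approx\bot_o$, where $\sigma$ is injective.
- **(P2)** A closed branch has no proper extension in $P$. For every other $b\in P$ there is a step $\Delta$ applicable to $b$ such that the extensions of $b$ in $P$ by one literal are exactly the branches $b^\frown L$ with $L\in\Delta$.
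- **(P3)** If $b$ has limit length and all its nonempty proper initial segments are in $P$, then $b\in P$.

Since $P$ is a set, every path through it eventually closes. A proof is *evaluation-free* if all closures in it are closures of evaluation-free wffs.

### 5.5 Example: Beta-Reduction

Let $W$ be $\lambda x_\epsilon\lambda y_\epsilon[\![\mathsf{app}\,x\,y]\!]_\alpha$, and let $B_{\alpha\beta}$ and $C_\beta$ be evaluation-free. Farmer's substitution operator cannot reduce $W\ulcorner B\urcorner\ulcorner C\urcorner$, and this gives his example of incompleteness [6, §§7.8, 11].

In $\mathcal P^\infty$ the reduction takes finitely many steps. A step $K_1,\dots,K_m\Rightarrow L$ whose premises are on the branch acts as an ordinary inference, because its other alternatives close at once. Use Axiom 3.1 and Rule 3 to obtain $\ulcorner B\urcorner\approx p$ and $\ulcorner C\urcorner\approx q$, and let $\tau=\sigma[x\mapsto p][y\mapsto q]$. Axioms 1 and 5 give
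$$[W\ulcorner B\urcorner\ulcorner C\urcorner]^\sigma\approx[\![\mathsf{app}\,x\,y]\!]_\alpha^\tau\qquad\text{and}\qquad[\mathsf{app}\,x\,y]^\tau\approx\mathsf{app}\,\ulcorner B\urcorner\ulcorner C\urcorner .$$
With Specification 1 among the hypotheses, we also get $\mathsf{app}\,\ulcorner B\urcorner\ulcorner C\urcorner\approx\ulcorner BC\urcorner$. Axiom 5.6 then yields $[W\ulcorner B\urcorner\ulcorner C\urcorner]^\sigma\approx[BC]^\tau$.

## 6 Soundness

### 6.1 Steps

Fix a model. A *parameter assignment* $v$ maps a set of parameters into the domains of their types. If $v$ is defined on all parameters occurring in $t$, the value $|t|$ of $t$ under $v$ is given by
$$|p|=v(p),\quad |c|=\mathcal J(c),\quad |\ulcorner A\urcorner|=\mathcal E(A),\quad |\top|=\mathsf T,\quad |\bot_\alpha|=*_\alpha,$$
$$|A^\sigma|=V_{v\circ\sigma}(A),\qquad |st|=|s|\cdot|t| .$$
The literal $s\approx t$ is true if $|s|=|t|$, and $s\not\approx t$ is true if $|s|\neq|t|$.

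**Lemma 6.1.1.** *Fix a general model of $\mathcal H$. Let $\Delta$ be a step, and let $v$ be a parameter assignment whose domain contains no witness of $\Delta$. Then some extension of $v$ makes a member of $\Delta$ true. The same holds in an evaluation-free model of $\mathcal H$ if all closures in $\Delta$ are closures of evaluation-free wffs.*

**Proof.** Extend $v$ arbitrarily to the parameters of $\Delta$ other than its witnesses.

Axioms 1–3 follow from the definitions of the domains, of the operation $\cdot$, and of $V$ on abstractions. Axiom 4 follows from the definition of an interpretation and the injectivity of $\mathcal E$. For Axiom 4.2, note that $|\mathsf Qp|$ is the singleton $\{v(p)\}$.

Axiom 5 and Rule 2 follow from conditions 1–7 of section 3.2. For Axiom 5.4 we use
$$v\circ(\sigma[x\mapsto p])=(v\circ\sigma)[x\mapsto v(p)].$$
Rule 1 holds because the members of $\mathcal H$ are true under all assignments.

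For Rule 3, if $t{\downarrow}$ is true, give $w$ the value $|t|$. For Rule 4, if $v(f)\ne v(g)$, give $w$ a value at which these maps differ. In the remaining cases of these two rules the other literal is true. For Rule 5, give $w$ and $w'$ the components of $v(r)$. ∎

### 6.2 Soundness Theorem

**Theorem 6.2.1 (Soundness).** *If $A$ has a proof from $\mathcal H$, then $\mathcal H\models A$. If $\mathcal H$, $A$, and the proof are evaluation-free, then $\mathcal H\models^{\rm ef}A$.*

**Proof.** Let $P$ be a proof with root $A^\sigma\approx\bot_o$. Suppose $V_\varphi(A)=\mathsf F$ in a model of $\mathcal H$ of the relevant kind. For every ordinal $\xi\ge1$ we construct a branch $b_\xi\in P$ of length $\xi$ and a parameter assignment $v_\xi$ that makes all its literals true. The domain of $v_\xi$ will be the set of parameters occurring in $b_\xi$, and both $b_\xi$ and $v_\xi$ will extend their predecessors.

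Since $\sigma$ is injective, we can define $v_1(\sigma(x))=\varphi(x)$. This makes the root true.

Given $b_\xi$ and $v_\xi$, the branch $b_\xi$ is not closed, so (P2) provides an applicable step. Lemma 6.1.1 gives a member $L$ of this step that is true under an extension of $v_\xi$. Let $b_{\xi+1}=b_\xi{}^\frown L$, and restrict the extension to the parameters of $b_{\xi+1}$. At limit stages take unions and use (P3).

Thus $P$ has members of every nonzero ordinal length, which is impossible for a set. ∎

## 7 Completeness

We treat two cases together. Let $\sigma_0$ send the $n$th variable of type $\alpha$ to $p_\alpha^{2n}$.

- In the *general case*, let $\nu=\kappa^{\aleph_0}$. A term is *admissible* if all parameters occurring in it have index below $\nu$.
- In the *evaluation-free case*, $\mathcal H$ and $A$ are evaluation-free and $\nu=\kappa$. A term is *admissible* if its parameters have index below $\nu$ and, in each of its closures $B^\sigma$, the wff $B$ is evaluation-free and $\sigma$ differs from $\sigma_0$ at only finitely many variables.

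A literal or step is admissible if all its terms are. In both cases there are $\nu$ admissible terms and $\nu$ admissible steps. In the general case this uses $\nu^{\aleph_0}=\nu$.

### 7.1 Extension Lemma

A set $\Gamma$ of admissible literals is *saturated* if:

- **(S1)** It contains no literal together with its complement.
- **(S2)** It meets every admissible axiom and every admissible instance of Rules 1 and 2.
- **(S3)** For all admissible $t$, $f,g$, and $r$ of suitable types, it meets the corresponding instances of Rules 3, 4, and 5 for some admissible witnesses.

**Lemma 7.1.1 (Extension Lemma).** *Suppose no saturated set contains $A^{\sigma_0}\approx\bot_o$. In the general case, $A$ has a proof from $\mathcal H$ whose branches are all shorter than $\nu$. In the evaluation-free case, $A$ has a finite evaluation-free proof from $\mathcal H$.*

**Proof.** List the requirements in (S2) and (S3) in a sequence of length $\nu$. For the $\xi$th requirement choose a corresponding admissible step $\Delta_\xi$. Choose its witnesses outside the range of $\sigma_0$ and outside all earlier steps. This is possible in the general case because $\nu$ is uncountable and each step involves only countably many parameters. It is possible in the evaluation-free case because each step involves only finitely many parameters outside the range of $\sigma_0$.

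Call a sequence a *selection* if it consists of the root $A^{\sigma_0}\approx\bot_o$ followed by one member of each $\Delta_\xi$, in order. The literals of a selection that was not closed would form a saturated set. So every selection is closed. As $\nu$ is a limit ordinal, every selection has a closed initial segment of length less than $\nu$.

Let $P$ consist of the nonempty initial segments of selections that have no closed proper initial segment. Its members are all shorter than $\nu$, and (P1) is clear. Condition (P2) holds by the choice of witnesses. For (P3), let $b$ have limit length and have all its nonempty proper initial segments in $P$. Then $b$ is an initial segment of a selection. None of its proper initial segments is closed, since each has a proper extension in $P$. Hence $b\in P$.

In the evaluation-free case each $\Delta_\xi$ is finite, since no instance of Rule 2 is admissible. The product of the discrete spaces $\Delta_\xi$ is then compact, and each selection is closed because of at most two of its coordinates. Hence there are $\xi_1<\dots<\xi_k$ such that every choice from $\Delta_{\xi_1},\dots,\Delta_{\xi_k}$, together with the root, is closed. The same construction with only these steps gives a finite evaluation-free proof. ∎

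### 7.2 Model Existence

**Theorem 7.2.1 (Model Existence).** *Let $\Gamma$ be saturated and contain $A^{\sigma_0}\approx\bot_o$. Then $\mathcal H$ has a model in which $A$ is not valid and every domain has at most $\nu$ elements. It is a general model in the general case and an evaluation-free model in the evaluation-free case.*

**Proof.** All terms in this proof are admissible. Write $s\sim t$ if $s\approx t$ is in $\Gamma$. By Axiom 1.1 and (S1), $s\not\approx t$ is in $\Gamma$ iff $s\not\sim t$. If $\Gamma$ meets $K_1,\dots,K_m\Rightarrow L$ and contains all the $K_i$, then it contains $L$. Thus Axiom 1 makes $\sim$ an equivalence relation that respects application.

Call $t$ *defined* if $t{\downarrow}$ is in $\Gamma$. By Axiom 3.1 and Rule 3, a term $t$ is defined iff $t\sim p$ for some parameter $p$.

**Step 1: The frame.** By recursion on $\alpha$ we assign a value $\|t\|$ to each term $t$ of type $\alpha$, and we let $D_\alpha$ be the set of values of defined terms. Terms that are not defined get the value $*_\alpha$. We maintain the property
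$$\|s\|=\|t\|\quad\text{iff}\quad s\sim t.\tag{2}$$
The terms of type $\alpha\neq o$ that are not defined form the class of $\bot_\alpha$, so it suffices to check (2) for defined terms.

*Type $o$.* Let $\|t\|=\mathsf T$ if $t\sim\top$, and $\|t\|=\mathsf F$ if $t\sim\bot_o$. By Axiom 2, exactly one case applies.

*Types $\imath$ and $\epsilon$.* The value of a defined term is its equivalence class, except that the class of $\ulcorner B\urcorner$ is renamed $\mathcal E(B)$. By Axioms 3.1 and 4.5, quotations are defined and distinct quotations lie in distinct classes. So (2) holds, and $D_\epsilon$ contains all standard constructions.

*Type $\alpha\beta$.* For defined $t$, let $\|t\|$ be the map $\|p\|\mapsto\|tp\|$ from $D_\beta$ to $D_\alpha^+$. By Axiom 1.4 and (2) at the lower types, this map is well defined and depends only on the class of $t$. Suppose $s$ and $t$ are defined and $s\not\sim t$. Choose parameters $f\sim s$ and $g\sim t$. Rule 4 gives $w$ with $fw\not\sim gw$, so $\|s\|$ and $\|t\|$ differ at $\|w\|$.

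*Type $\langle\alpha\beta\rangle$.* For defined $t$, Rules 3 and 5 give $p,q$ with $t\sim\mathsf{pair}\,p\,q$. Let $\|t\|=\langle\|p\|,\|q\|\rangle$. Axioms 4.4 and 1.4 show that this is well defined and satisfies (2). By Axiom 4.3, $D_{\langle\alpha\beta\rangle}$ is all of $D_\alpha\times D_\beta$.

We have obtained a frame whose domains have at most $\nu$ elements. Moreover,
$$\|st\|=\|s\|\cdot\|t\|.\tag{3}$$
This holds by construction if $s$ and $t$ are defined, and by Axioms 3.2 and 3.3 otherwise.

**Step 2: The interpretation.** Let $\mathcal J(c)=\|c\|$, which lies in the proper domain by Axiom 3.1. By (2), (3), and Axiom 4.1, $\mathcal J(\mathsf Q)$ is the identity relation. By (3) and Step 1, $\mathcal J(\mathsf{pair})$ is the pairing function.

If $\|f\|$ is the singleton $\{\|p\|\}$, then $f\sim\mathsf Qp$ by (2), and so $\|\iota f\|=\|p\|$ by Axiom 4.2. Conversely, if $\iota f$ is defined, then $\iota f\sim p$ for some $p$. Axiom 4.2 gives $f\sim\mathsf Qp$, so $\|f\|$ is a singleton. Hence $\mathcal J(\iota)$ is as required.

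**Step 3: The values of closures.** Axioms 3.1 and 5.1–5.5 give the following facts.

- $\|x^\sigma\|=\|\sigma(x)\|$, $\ \|c^\sigma\|=\mathcal J(c)$, and $\|\ulcorner B\urcorner^\sigma\|=\mathcal E(B)$.
- $\|[BC]^\sigma\|=\|B^\sigma\|\cdot\|C^\sigma\|$.
- $\|[\lambda x_\beta B_\alpha]^\sigma\|$ belongs to $D_{\alpha\beta}$ and maps $\|p\|$ to $\|B^{\sigma[x\mapsto p]}\|$.
- $\|[\mathsf{if}\,B\,C\,C']^\sigma\|$ is $\|C^\sigma\|$ if $\|B^\sigma\|=\mathsf T$, and $\|C'^\sigma\|$ otherwise.

In the general case we also need the value of $[\![C]\!]^\sigma_\alpha$. Suppose $\|C^\sigma\|=\mathcal E(B)$ for an evaluation-free $B$ of type $\alpha$. Then $C^\sigma\sim\ulcorner B\urcorner$, and Axiom 5.6 gives $\|[\![C]\!]_\alpha^\sigma\|=\|B^\sigma\|$. If there is no such $B$, then Rule 2 gives $\|[\![C]\!]_\alpha^\sigma\|=*_\alpha$.

**Step 4: The valuation.** Say that $\sigma$ *represents $\varphi$ for $B$* if $B^\sigma$ is admissible and $\|\sigma(x)\|=\varphi(x)$ for all relevant variables $x$. In the general case every variable is relevant. In the evaluation-free case only those occurring in $B$ are. Every element of a domain is the value of a parameter, so every assignment has a representative for $B$.

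By induction on the complexity of $B$, the facts in Step 3 show that $\|B^\sigma\|$ is the same for all representatives $\sigma$ of $\varphi$. Two cases need comment. If $\sigma$ represents $\varphi$ for $\lambda xC$, then $\sigma[x\mapsto p]$ represents $\varphi[x\mapsto\|p\|]$ for $C$. For an evaluation $[\![C]\!]_\alpha$, both $C$ and every evaluation-free wff have smaller complexity, and $\sigma$ represents $\varphi$ for all of them.

Define $V_\varphi(B)$ to be this common value. Step 3 now gives conditions 1–7 of section 3.2 in the general case, and conditions 1–6 in the evaluation-free case. By Rule 1, every member of $\mathcal H$ is valid. Finally, $A$ is false under the assignment $x\mapsto\|\sigma_0(x)\|$. ∎

### 7.3 Completeness Theorem

**Theorem 7.3.1 (Completeness).** *Let $\mathcal H$ be any set of formulas and $A$ any formula of $\mathcal Q_0^{\rm uqe}$.*

1. *$\mathcal H\models A$ iff $A$ has a proof from $\mathcal H$ in $\mathcal P^\infty$. In that case it has a proof whose branches are all shorter than $\kappa^{\aleph_0}$.*
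2. *If $\mathcal H$ and $A$ are evaluation-free, then $\mathcal H\models^{\rm ef}A$ iff $A$ has a finite evaluation-free proof from $\mathcal H$.*

**Proof.** The implications from right to left are Theorem 6.2.1. If $A$ follows from $\mathcal H$ in the relevant sense, then by Theorem 7.2.1 no saturated set contains $A^{\sigma_0}\approx\bot_o$. The Extension Lemma gives the required proof. ∎

**Note 2 (Finite Proofs).** Part 2 is the counterpart of Farmer's completeness theorem. The proofs constructed for it are finite syntactic objects, since each of their environments is described by finitely many changes to $\sigma_0$.

## 8 Optimality

### 8.1 Countable Sets

The next lemma makes the Assignment Problem precise.

**Lemma 8.1.1 (Countable Sets).** *In a general model of Specification 2, every countable subset of $D_\alpha$, where $\alpha\ne o$, belongs to $D_{o\alpha}$.*

**Proof.** The empty set is the value of $\lambda y_\alpha[y\ne y]$. Let $X\subseteq D_\alpha$ be countable and nonempty. Fix a variable $u_\epsilon$, and choose an assignment $\varphi$ that maps the variables of type $\alpha$ other than $u$ onto $X$. Then
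$$e=V_\varphi(\lambda u\,[\![u]\!]_\alpha)$$
belongs to $D_{\alpha\epsilon}$. This map is defined only at standard constructions of wffs of type $\alpha$. It sends $\mathcal E(x)$ to $\varphi(x)$ for each variable $x\ne u$ of type $\alpha$. By Specification 2, the wff
$$\lambda y_\alpha\,\exists u\,[\mathsf{var}\,u\wedge u\ne\ulcorner u\urcorner\wedge h_{\alpha\epsilon}\,u=y]$$
therefore has value $X$ under any assignment that sends $h$ to $e$. ∎

In particular, $D_{o\epsilon}$ has at least $2^{\aleph_0}$ elements in every such model. For countable languages, the size bound in the general case of Theorem 7.2.1 is thus exact.

### 8.2 The Complexity of Consequence

A *real* is a subset of $\omega$. Consider formulas $\theta$ of second-order arithmetic that may also contain atomic formulas $Y\in\mathcal X$, where $\mathcal X$ is a variable for a set of reals. A formula $\exists\mathcal X\,\theta$ is $\Sigma^2_1$, and a formula $\forall\mathcal X\,\theta$ is $\Pi^2_1$. We use the standard closure properties: up to equivalence in ZFC, $\Sigma^2_1$ formulas are closed under conjunction, disjunction, both quantifiers over numbers and reals, and existential quantifiers over sets of reals.

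Let $\mathsf{Ar}$ be the evaluation-free formula, in variables $N_{o\epsilon}$, $z_\epsilon$, $s_{\epsilon\epsilon}$, $a_{\epsilon\epsilon\epsilon}$, and $m_{\epsilon\epsilon\epsilon}$, which says:

1. $z\in N$, and $s$, $a$, $m$ restrict to total operations on $N$.
2. On $N$, the operation $s$ is injective and omits the value $z$.
3. On $N$, the operations $a$ and $m$ satisfy the recursion equations for addition and multiplication.
4. Every $y_{o\epsilon}\subseteq N$ that contains $z$ and is closed under $s$ equals $N$.

For a $\Pi^2_1$ sentence $\psi=\forall\mathcal X\,\theta$, translate $\theta$ as follows. Number variables range over $N$, with the operations above. Real variables range over the $y_{o\epsilon}\subseteq N$. The variable $\mathcal X$ becomes a variable of type $o(o\epsilon)$. If $\theta'$ is the result, let $\psi^*$ be the universal closure of $\mathsf{Ar}\supset\theta'$. The formula $\psi^*$ is evaluation-free and is computable from $\psi$.

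**Lemma 8.2.1 (Arithmetic).**

1. *If $\mathsf{Ar}$ is true under an assignment into a general model of Specification 2, then $(N,z,s,a,m)$ is isomorphic to the natural numbers, and every subset of $N$ belongs to $D_{o\epsilon}$.*
2. *If $\psi$ is true, then $\psi^*$ is valid in every general model of Specification 2.*
3. *If $\psi$ is false, then $\psi^*$ is false in every standard model.*

**Proof.**

**Part 1.** The set $\{z,sz,s(sz),\dots\}$ is countable, so it belongs to $D_{o\epsilon}$ by Lemma 8.1.1. By clause 4 of $\mathsf{Ar}$ it equals $N$. Clauses 1–3 now give the isomorphism. Every subset of $N$ is countable, so Lemma 8.1.1 applies to it as well.

**Part 2.** Take an assignment that satisfies $\mathsf{Ar}$. By part 1, the quantifiers of $\theta'$ range over copies of all numbers and all reals. The value of $\mathcal X$ determines a set of reals, and $\theta$ holds of this set because $\psi$ is true. Hence $\theta'$ is true.

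**Part 3.** The domain $D_\epsilon$ is infinite, so it contains a copy of the natural numbers. A standard model contains this copy, its operations, all its subsets, and a copy of a set of reals that falsifies $\theta$. ∎

**Theorem 8.2.2 (Complexity).** *Let the language be recursive. Let $\mathcal H$ be a recursively enumerable set of formulas that includes Specification 2 and has a standard model; for example, $\mathcal H=\mathcal S$. Then the set of consequences of $\mathcal H$ is $\Pi^2_1$-complete under recursive many-one reductions, and it is not $\Sigma^2_1$. The same holds for the set of evaluation-free consequences.*

**Proof.** By Lemma 8.2.1, a $\Pi^2_1$ sentence $\psi$ is true iff $\mathcal H\models\psi^*$. Both sets are therefore $\Pi^2_1$-hard.

For the upper bound, use the general case of section 7, where now $\nu=2^{\aleph_0}$. By Theorem 6.2.1, Lemma 7.1.1, and Theorem 7.2.1, $\mathcal H\not\models A$ iff some saturated set contains $A^{\sigma_0}\approx\bot_o$. Index the admissible parameters by reals, giving those in the range of $\sigma_0$ effectively chosen indices. An environment is then a countable sequence of reals, so literals can be coded by reals in such a way that the syntactic operations are arithmetical. Conditions (S1)–(S3) on a set $\Gamma$ of codes quantify only over numbers and reals. Hence $\mathcal H\not\models A$ is a $\Sigma^2_1$ condition on $A$.

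Finally, list effectively the $\Pi^2_1$ formulas $\psi_e(k)$ whose only free variable is the number variable $k$. If either set were $\Sigma^2_1$, then
$$\{e:\psi_e(e)\text{ is false}\}=\{e:\mathcal H\not\models\psi_e(e)^*\}$$
would be $\Pi^2_1$. It would be defined by some $\psi_d$, and taking $e=d$ gives a contradiction. ∎

By a *well-founded calculus* we mean a relation $R(\mathcal Y,j)$ between sets of reals and reals, read as "the judgment $j$ may be inferred from the judgments in $\mathcal Y$". Its *derivable* judgments form the least set closed under $R$. A formula is regarded as a judgment through the singleton of its code. Recursive finitary systems are well-founded calculi with a $\Sigma^2_1$ relation $R$. So are their extensions by an $\omega$-rule, or by rules with one premise for each real that are definable in second-order arithmetic.

**Corollary 8.2.3.** *Under the assumptions of Theorem 8.2.2:*

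1. *There is no well-founded calculus, with $R$ defined by a $\Sigma^2_1$ formula without parameters, whose derivable evaluation-free formulas are exactly the evaluation-free consequences of $\mathcal H$.*
2. *Some consequence of $\mathcal H$ has no proof from $\mathcal H$ in $\mathcal P^\infty$ whose branch lengths are bounded by a countable ordinal.*

**Proof.**

**Part 1.** A judgment is derivable iff it belongs to a well-ordered set of reals in which each element follows by $R$ from some set of its predecessors. One direction is by induction along the ordering. For the other, well-order the derivable judgments so that those generated at earlier stages come first.

A linear ordering of reals is a well-ordering iff no real codes a descending sequence in it. Derivability is therefore $\Sigma^2_1$, and Theorem 8.2.2 applies.

**Part 2.** Each step is countable, so a proof with such a bound has at most $2^{\aleph_0}$ branches and parameters. After renaming its parameters, we can code it by a set of reals, together with a real that codes a countable successor ordinal above all its branch lengths. Conditions (P1)–(P3) then quantify only over numbers and reals. The formulas with such proofs thus form a $\Sigma^2_1$ set. By Theorems 6.2.1 and 8.2.2, it is a proper subset of the consequences of $\mathcal H$. ∎

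### 8.3 The Length of Branches

Let $\rho$ be an uncountable regular cardinal. Let $\mathbb C_\rho$ be the forcing whose conditions are the partial maps from $\rho$ to the reals of cardinality less than $\rho$. We use these standard facts [11, Chapter VII]:

- Every descending sequence of conditions of length less than $\rho$ has a lower bound.
- The forcing adds no sequence of ground-model sets of length less than $\rho$. In particular, it adds no real and preserves all cardinals up to and including $\rho$.
- In the extension, $2^{\aleph_0}\le\rho$.

**Lemma 8.3.1 (Preservation).** *A proof $P$ whose branches are all shorter than $\rho$ remains a proof after forcing with $\mathbb C_\rho$.*

**Proof.** The wffs do not change, so each step used in $P$ is still a step. Thus (P1) and (P2) persist.

For (P3), let $b$ be a branch of limit length in the extension, all of whose nonempty proper initial segments are in $P$. Its length is at most $\rho$. If its length is less than $\rho$, then $b$ is in the ground model, and so $b\in P$.

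Suppose a condition forces that $\dot b$ is such a branch of length $\rho$. In the ground model, build a descending sequence of stronger conditions, indexed by $0<\xi<\rho$, whose $\xi$th member decides $\dot b{\restriction}\xi$ to be some $b_\xi\in P$. These branches extend one another. Their union has length $\rho$ and belongs to $P$ by (P3) in the ground model. This contradicts the assumption on $P$. ∎

**Theorem 8.3.2 (Length of Branches).**

1. *Let the language be countable and $1\le n<\omega$. Every consequence of $\mathcal S$ has a proof from $\mathcal S$ with all branches shorter than $\aleph_n$ iff $2^{\aleph_0}\le\aleph_n$. In particular, countable branches suffice iff the continuum hypothesis holds.*
2. *If the number $\kappa$ of wffs is regular and $\aleph_0<\kappa<2^{\aleph_0}$, then some consequence of $\mathcal S$ has no proof from $\mathcal S$ with all branches shorter than $\kappa$.*

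**Proof.**

**Part 1.** If $2^{\aleph_0}\le\aleph_n$, apply Theorem 7.3.1.

For the converse, we first check by induction on $k$ that "$|\mathcal X|\le\aleph_k$" is $\Sigma^2_1$. For $k=0$, it says that some real codes a sequence containing every member of $\mathcal X$. Next, $|\mathcal X|\le\aleph_{k+1}$ iff $\mathcal X$ has a linear ordering in which each element has at most $\aleph_k$ predecessors. From left to right, use a well-ordering of length at most $\omega_{k+1}$. From right to left, any subset of size $\aleph_{k+1}$ must be cofinal, and so $|\mathcal X|\le\aleph_{k+1}\cdot\aleph_k$. The closure properties of $\Sigma^2_1$ complete the induction.

There is therefore a $\Pi^2_1$ sentence $\psi$ that is equivalent in ZFC to $2^{\aleph_0}>\aleph_n$. Suppose $\psi$ is true. Then $\mathcal S\models\psi^*$ by Lemma 8.2.1. Suppose also that $\psi^*$ has a proof from $\mathcal S$ with all branches shorter than $\rho=\aleph_n$.

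Force with $\mathbb C_\rho$. By Lemma 8.3.1 and the Soundness Theorem, $\mathcal S\models\psi^*$ holds in the extension. But $\psi$ is false there, so $\psi^*$ is false in the standard model of $\mathcal S$ constructed there. This is a contradiction.

**Part 2.** Let $A$ be
$$\mathsf{Ar}\supset\neg\exists h_{(o\epsilon)\epsilon}\,\forall y_{o\epsilon}\,\big[y\subseteq N\supset\exists u_\epsilon\,[\,[\![u]\!]_\epsilon=[\![u]\!]_\epsilon\wedge hu=y\,]\big].$$
The wff $[\![u]\!]_\epsilon$ is defined only when the value of $u$ is one of the $\kappa$ standard constructions. In a general model of $\mathcal S$, when $\mathsf{Ar}$ holds, $y$ ranges over $2^{\aleph_0}$ subsets of $N$ by Lemma 8.2.1. No $h$ can cover them all, so $\mathcal S\models A$.

On the other hand, $[\![u]\!]_\epsilon$ is defined whenever the value of $u$ is one of the $\kappa$ constructions $\mathcal E(\ulcorner B\urcorner)$. After forcing with $\mathbb C_\kappa$, these constructions can be mapped onto the subsets of $N$. So $A$ is not valid in the standard model of $\mathcal S$ in the extension. Lemma 8.3.1 and the Soundness Theorem now exclude a proof with all branches shorter than $\kappa$. ∎

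**Note 3 (Sharpness).** For every language with at most $2^{\aleph_0}$ wffs, the bound in Theorem 7.3.1 is $2^{\aleph_0}$. By Corollary 8.2.3(2) and Theorem 8.3.2(2), no smaller regular cardinal works for all these languages.

## 9 Conclusion

### 9.1 Summary of Results

The system $\mathcal P^\infty$ is sound and complete for the general models of $\mathcal Q_0^{\rm uqe}$, with no restriction on the language, the hypotheses, or the conclusion. Its finite evaluation-free proofs capture consequence in evaluation-free models. For a recursive language, the consequences of the basic axioms $\mathcal S$ form a $\Pi^2_1$-complete set. For a countable language, they all have proofs with countable branches exactly when the continuum hypothesis holds.

### 9.2 Significance of Results

In [6], incompleteness is attributed to beta-reductions that the substitution mechanism cannot perform. Closures remove that obstacle. The Assignment Problem is a separate obstacle, and no improvement of substitution can remove it: by Corollary 8.2.3, even evaluation-free completeness is out of reach of a recursive system once validity refers to general models. Accordingly, $\mathcal P^\infty$ is not a system whose proofs can all be checked by a machine, although its finite proofs with finitely described environments can be when the language and hypotheses are recursive.

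### 9.3 Related Work

**Type theories with quotation and evaluation.** The closest work is Farmer's [6, 7]; the logic of [7] is implemented in HOL Light QE [3]. Farmer observed that the value of one formula can depend on infinitely many variables [6, §6.4], and Lemma 8.1.1 develops that observation. We know of no earlier completeness theorem for the general models of $\mathcal Q_0^{\rm uqe}$ that covers evaluations, and of no earlier determination of the complexity of their consequence relation.

**Closures and term models.** Closures are due to Landin [12] and are central to the calculus of explicit substitutions [1]. Systematic tableau constructions are presented by Smullyan [13]. Steps 1 and 2 of Theorem 7.2.1 follow Henkin's construction [9], as adapted by Andrews [2] and, for partial functions, by Farmer [5, 6].

**Infinitary logic.** Karp [10] proved completeness theorems for infinitary languages using axioms of distributivity and dependent choice. Espíndola [4] combines these principles in a transfinite transitivity rule, which is formulated with trees of transfinite height. Condition (P3) plays the same role here, and the use of such trees is not new. Corollary 8.2.3 is in the spirit of Scott's theorem on the undefinability of validity in $\mathcal L_{\omega_1\omega_1}$, presented in [10].

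**Third-order complexity.** Fortin, Kuijer, Totzke, and Zimmermann [8] show that satisfiability for HyperCTL\* is $\Sigma^2_1$-complete. Theorem 8.2.2 has the same outline: models are forced to contain all reals, and models of size $2^{\aleph_0}$ suffice. In their logic the reals are supplied by paths, and here they are supplied by assignments.

### 9.4 Future Work

Three questions remain open.

1. For a countable language with $2^{\aleph_0}>\aleph_\omega$, what is the least cardinal that bounds the lengths of the branches needed to prove the consequences of $\mathcal S$?
2. Do the results carry over to $\mathrm{CTT}_{\rm qe}$? Its general models also admit all assignments, but they fix the domain of constructions and use error values in place of undefinedness.
3. What is the most permissive consistent replacement for Specification 7.9?
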